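\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\X{{\mathcal X}}
\def\Scal{{\mathcal S}}

\begin{document}

\title{Convexity in Anomaly Detection Forces Linearity:\\ A Converse to the Convex Formulation of SSLM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Support vector data description (SVDD) with negative examples and the small sphere and large margin (SSLM) model become convex after a change of variables, because Euclidean balls are half-spaces in a lifted space. We prove that this is the only such mechanism. Consider any real-analytic family of decision regions that has $p$ nonredundant parameters and depends on at least three input features. Either the family is, in suitable local coordinates, a linear classifier on a feature map into $\R^{p+1}$, or there are $2p$ examples whose set of feasible parameters is disconnected. In the second case no continuous change of variables makes training convex, and spurious local minima occur for every regularizer and all hyperparameter values. We also classify the ball models. Among smooth norms and reversible Finsler metrics in dimension at least three, convex reformulation and uniqueness of the optimal ball both fail unless the metric is Riemannian with constant curvature. For a coordinatewise dissimilarity on bounded real features, SSLM is convex if the dissimilarity is a Bregman divergence in some coordinate, and otherwise it is NP-hard even to separate the data approximately. The same hardness holds for $\ell_q$ balls whenever $1\le q<\infty$ and $q\ne2$.
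\end{abstract}

\noindent\textbf{Keywords:} support vector data description, small sphere and large margin, hidden convexity, spurious local minima, Bregman divergence, NP-hardness

\section{Introduction and Background}

An anomaly detector accepts an observation if it falls in a region learned from normal examples (label $y_i=1$) and, when they are available, abnormal examples (label $y_i=-1$). The shape of the region is a modeling choice. SVDD \citep{Tax04} and SSLM \citep{Wu09} use a ball in a Hilbert space. One may equally use a ball of a robust norm, a geodesic ball, or a sublevel set of a nonlinear score.

Negative examples make the usual training problem nonconvex even for Euclidean balls, since they must be kept outside a convex set. \citet{Liu24} showed that for SSLM this nonconvexity comes only from the choice of variables. This paper determines for which families of regions the same is true.

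\subsection{Related work}

Let the input domain $\X$ be a connected manifold of dimension $N$, and let the parameter set $\Theta$ be a manifold of dimension $p$, possibly with boundary. A \emph{model} is a continuous score $f:\X\times\Theta\to\R$. The parameter $\theta$ accepts $x$ if $f(x,\theta)\le0$. For data $D=\{(x_i,y_i)\}_{i=1}^\ell$, with repetitions allowed, the training problem is
\begin{equation}\label{soft}\tag{$\mathcal F$}
\min_{\theta\in\Theta,\ t\ge0}\ g_D(\theta,t):=\Omega(\theta)-\mu t+C\sum_{y_i=1}\big(f(x_i,\theta)\big)_++C\sum_{y_i=-1}\big(t-f(x_i,\theta)\big)_+ .
\end{equation}
Here $\Omega$ is a continuous regularizer, $t$ is the margin, $\mu\ge0$ and $C>0$. The hard-margin problem minimizes $\Omega(\theta)-\mu t$ subject to
\begin{equation}\label{hard}\tag{$\mathcal H$}
f(x_i,\theta)\le0\ \ (y_i=1),\qquad f(x_i,\theta)\ge t\ \ (y_i=-1),\qquad t\ge0 .
\end{equation}
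SSLM is the case $\theta=(a,r)$, $f=\|x-a\|^2-r$ and $\Omega=r$. Setting $\mu=0$ gives SVDD with negative examples.

\citet{Liu24} substitute $s=\|a\|^2-r$. The score becomes
\begin{equation}\label{lift}
\|x\|^2-2\langle x,a\rangle+s ,
\end{equation}
which is affine in $(a,s)$. They deduce that SSLM is a convex quadratic program with a unique optimal center in the relevant range of hyperparameters. The lifting \eqref{lift} is classical in circular separability \citep{ORourke86} and extends to Bregman balls \citep{Boissonnat10}. Many other instances of hidden convexity are collected by \citet{Xia19}. These works exhibit a reformulation and do not say when none exists.

Negative results have been obtained under structural assumptions. \citet{Christof21} treats conic approximation schemes with the squared loss, and \citet{Christof22} treat networks whose activations have an affine piece. \citet{Venturi19} study spurious valleys of shallow networks. \citet{Trager20} separate the critical points of linear networks that are caused by the parametrization from those caused by the function class. For spheres, \citet{Eiben23} prove that separation is NP-hard when the center must be a binary vector, while real Euclidean centers lead to a linear program. We know of no earlier characterization of the smooth classifier families that admit convex training.

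The closest antecedents of our main theorem lie in geometry. \citet{Enriques93} proved that an algebraic system of irreducible curves on a surface, of dimension $p>1$, is linear if exactly one member passes through $p$ general points. \citet{Maurer68} represented axiomatic sphere geometries of dimension at least three by hyperplane sections. Our theorem is a local real-analytic counterpart of these results. It needs neither algebraicity nor global incidence axioms. One step of its proof adapts the reconstruction of a scene from two views \citep{Hartley04}.

\subsection{Motivation}

\emph{Model Design}. A failed search for a substitution like \eqref{lift} proves nothing. A successful one might depend on the data or use many auxiliary variables. To exclude all substitutions one needs an obstruction that belongs to the family of regions itself.

\emph{Uniqueness and Local Minima}. Convexity is valued because it yields unique solutions and makes local solvers reliable. It is natural to hope that some models have these properties for other reasons.

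\emph{Choice of Distance}. Replacing the squared Euclidean distance by another dissimilarity is the simplest way to adapt SSLM to an application. One would like to know in advance which replacements keep training tractable.

\subsection{Contribution}

\begin{itemize}
\item \emph{An Intrinsic Obstruction}: A rank condition on two decision boundaries produces disconnected feasible sets and spurious local minima. For identifiable coercive models it also produces multiple global minimizers (Theorem~\ref{th:trap}).

\item \emph{Convexity Forces Linearity}: Our main result, Theorem~\ref{th:main}, says that this obstruction is the only one. A regular analytic model without it is a linear classifier in coordinates that are unique up to projective maps. If the model is also invariant under translations and dilations, its features are polynomials (Corollary~\ref{cor:poly}).

\item \emph{Classification of Distances}: Among smooth norms and reversible Finsler metrics in dimension at least three, only Riemannian metrics of constant curvature can avoid the obstruction (Theorem~\ref{th:metric}).

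\item \emph{A Complexity Dichotomy}: For sums of a fixed dissimilarity over the coordinates, either SSLM is convex or approximate separation is NP-hard (Theorem~\ref{th:np}). This requires a compactness condition and no smoothness.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:converse} defines the obstruction and states the main theorem. Section~\ref{sec:balls} treats ball models. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\section{The Converse to the Convex SSLM}\label{sec:converse}

A \emph{convex reformulation} of a minimization problem is a continuous map from a convex subset of a topological vector space onto the feasible set, such that the composed objective is convex. The map may depend on the data and need not be injective. If a problem has a convex reformulation, then its feasible set is connected. Moreover, each local minimizer is global, because its preimages are local minimizers of a convex function.

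\subsection{Locked pairs}

Write $S_\theta=\{x:f(x,\theta)=0\}$ for a decision boundary. Write $H_x=\{\theta:f(x,\theta)=0\}$ for the set of parameters whose boundary passes through $x$.

\begin{definition}\label{def:lock}
Let $\theta_0,\theta_1$ be interior points of $\Theta$. A point $x\in S_{\theta_0}\cap S_{\theta_1}$ is a \emph{crossing point} if $f$ is $C^1$ near $(x,\theta_0)$ and $(x,\theta_1)$, and $\nabla_xf(x,\theta_0)$ and $\nabla_xf(x,\theta_1)$ are linearly independent. The pair $(\theta_0,\theta_1)$ is \emph{locked} if it has crossing points $x_1,\dots,x_p$ with
\[
\boxed{\det\big[\nabla_\theta f(x_1,\theta_0),\dots,\nabla_\theta f(x_p,\theta_0)\big]\ne0 .}
\]
\end{definition}

Thus $p$ points determine the first boundary locally, and yet a second boundary passes through all of them. Two Euclidean spheres are never locked, since their intersection lies in a hyperplane.

\begin{theorem}\label{th:trap}
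Suppose the model has a locked pair $(\theta_0,\theta_1)$.

(i) There is a strictly separable data set of $2p$ examples for which the feasible set of \eqref{hard} is disconnected. This persists under small perturbations of the examples.

(ii) For every continuous $\Omega$, every $C>0$ and every $\mu\ge0$, there is a data set for which \eqref{soft} has a local minimizer that is not global.

(iii) Let $\mu=0$. Suppose that $g_D(\cdot,0)$ has compact sublevel sets whenever $D$ contains a positive example, and that for each $\theta\ne\theta_0$ some $x$ satisfies $f(x,\theta)f(x,\theta_0)<0$. Then for some data set two different parameters are globally optimal for \eqref{soft}.
\end{theorem}

\begin{proof}
The map $\theta\mapsto(f(x_i,\theta))_{i=1}^p$ is a diffeomorphism near $\theta_0$. For small $\eta>0$, let $U$ be the preimage of $[-\eta,\eta]^p$ under this diffeomorphism. It is a compact neighborhood of $\theta_0$, and $\max_i|f(x_i,\theta)|=\eta$ on $\partial U$.

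The pair $(f(\cdot,\theta_0),f(\cdot,\theta_1))$ takes all four sign patterns arbitrarily close to each $x_i$. Choose $x'$ with $f(x',\theta_0)>0>f(x',\theta_1)$. Take $\eta$ so small that $f(x',\cdot)\ge\kappa>0$ on $U$; in particular $\theta_1\notin U$. Next choose $x_i^\pm$ near $x_i$ with
\[
f(x_i^+,\theta_j)<0<f(x_i^-,\theta_j)\quad(j=0,1),\qquad \max_{\theta\in U}|f(x_i^\pm,\theta)-f(x_i,\theta)|<\eta/2 .
\]
Let $T$ consist of the $2p$ examples $(x_i^\pm,\pm1)$.

(i) Both $\theta_0$ and $\theta_1$ separate $T$ strictly. Every $(\theta,t)$ with $\theta\in\partial U$ and $t\ge0$ violates a constraint by more than $\eta/2$. So the feasible set is disconnected, and it remains so after a small perturbation.

(ii) Let $D$ consist of $k$ copies of $(x_1^-,-1)$, where $Ck>\mu$, together with $k'$ copies of $(x',1)$ and $k''$ copies of $T$. Put $c_0=\min_U[\Omega-Ckf(x_1^-,\cdot)]$. For $\theta\in U$ and $t\ge0$,
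\[
g_D(\theta,t)\ge c_0+(Ck-\mu)t+Ck'\kappa ,
\]
and $Ck''\eta/2$ may be added on the right if $\theta\in\partial U$. Choose $k'$ so that $c_0+Ck'\kappa>\Omega(\theta_1)=g_D(\theta_1,0)$. The value $g_D(\theta_0,0)$ does not depend on $k''$. Hence, for large $k''$, the minimum of $g_D$ over $U\times[0,\infty)$ is attained with $\theta\in\operatorname{int}U$. This local minimizer is not global.

(iii) We may take $t=0$. Write $+$ for concatenation of data sets. The set $\{g_T\le\Omega(\theta_0)\}\setminus\operatorname{int}U$ is compact. Each of its points has a neighborhood that strictly misclassifies an example which $\theta_0$ classifies correctly. Finitely many such examples, repeated often enough, form a set $E_0$ with
\[
g_{T+E_0}>\Omega(\theta_0)=g_{T+E_0}(\theta_0)\quad\text{outside }\operatorname{int}U .
\]
Enough copies of $(x',1)$ form a set $E_1$ with $g_{T+E_1}>\Omega(\theta_1)=g_{T+E_1}(\theta_1)$ on $U$. Adding examples from $T$ preserves both properties. So we may assume that $E_0$ and $E_1$ have the same number of examples of each label, and join them by a continuous path $E_s$, $s\in[0,1]$.

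Let $g_s$ be the objective for $E_s$ together with $k$ copies of $T$. Take $k\ge1$ so large that $g_s>g_s(\theta_0)$ on $\partial U$ for all $s$. Every $g_s$ has a minimizer. All minimizers lie in the compact set $\{g_T\le\max_sg_s(\theta_0)\}$, and none lies on $\partial U$. The set of $s$ with a minimizer in $U$ and the set of $s$ with a minimizer outside $\operatorname{int}U$ are therefore closed. They cover $[0,1]$ and contain $0$ and $1$, respectively. Hence they intersect.
\end{proof}

\subsection{The linearization theorem}

Let $f$ be real analytic near an interior point $(x_*,\theta_*)$ at which $f=0$, $\nabla_xf\ne0$ and $\nabla_\theta f\ne0$. Parametrize a small piece of $S_{\theta_*}$ around $x_*$ analytically as $x(z)$, with $z$ in a ball $Z\subset\R^{N-1}$. Put $G(z)=-\nabla_\theta f(x(z),\theta_*)$. We call $(x_*,\theta_*)$ \emph{regular} if
\begin{itemize}
\item[(R1)] the vectors $G(z)$, $z\in Z$, span $\R^p$;
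\item[(R2)] for some $z$, the vector $G(z)$ and its first partial derivatives span a space of dimension at least three.
\end{itemize}
By analyticity, shrinking $Z$ affects neither condition. Condition (R1) says that every parameter direction moves the boundary. Condition (R2) expresses that the model depends on at least three input features, and it implies $N,p\ge3$. Euclidean spheres of positive radius are regular whenever $N\ge3$.

\begin{theorem}\label{th:main}
At a regular point $(x_*,\theta_*)$, exactly one of the following holds.

(i) The model is linear: near $(x_*,\theta_*)$,
\begin{equation}\label{linear}
\boxed{f(x,\theta)=u(x,\theta)\,\big\langle\Phi(x),(1,w(\theta))\big\rangle ,}
\end{equation}
where $u>0$ is analytic, $\Phi$ is an analytic map into $\R^{p+1}$, and $w$ is an analytic chart of $\Theta$.

(ii) For every neighborhood $\X_0\times\Theta_0$ of $(x_*,\theta_*)$, some pair in $\Theta_0$ is locked by crossing points in $\X_0$.

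In case (i), the germ of $w$ is unique up to a projective transformation.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. In case (i), the score $f/u$ defines the same regions as $f$ and is affine in $w$, exactly as in \eqref{lift}. With this score and a regularizer convex in $w$, both training problems are convex on a convex coordinate neighborhood. Conversely, Theorems~\ref{th:trap} and~\ref{th:main} give the following at once.

\begin{corollary}\label{cor:converse}
A model is linear at every regular point if it satisfies either of the following conditions.

(i) The hard-margin problem has a convex reformulation for every data set of $2p$ examples.

(ii) For one choice of $(\Omega,C,\mu)$, every local minimizer of \eqref{soft} is global for every data set.
\end{corollary}

The uniqueness of $w$ has two further consequences, proved in Appendix~\ref{app:cor}. The first joins the local feature maps into a single one.

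\begin{corollary}\label{cor:global}
Let $f$ be analytic and let $\Theta$ be connected and simply connected. Suppose that every zero of $f$ is regular, and that all $S_\theta$ and all $H_x$ are nonempty and connected. If there is no locked pair, then there are an analytic map $\Phi:\X\to\R^{p+1}$ and an analytic local diffeomorphism $W$ from $\Theta$ to the unit sphere of $\R^{p+1}$ such that
\[
\langle\Phi(x),W(\theta)\rangle=\tilde u(x,\theta)f(x,\theta)\quad\text{on }\X\times\Theta ,
\]
where $\tilde u$ is analytic and is positive on $\{f=0\}$.
\end{corollary}

The second concerns detectors with no preferred origin or scale. If such a detector has a regular piece of boundary that lies in no algebraic hypersurface, it cannot be made convex.

\begin{corollary}\label{cor:poly}
Let $\X=\R^N$. Suppose the group of maps $\gamma(x)=\lambda x+b$, $\lambda>0$, acts analytically on $\Theta$ with $S_{\gamma\theta}=\gamma S_\theta$. Then $\Phi$ in Theorem~\ref{th:main}(i) can be taken to be polynomial.
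\end{corollary}

\begin{remark}
Condition (R2) cannot be dropped. On an analytic surface of nonconstant curvature, consider the local regions bounded by geodesics, so that $N=p=2$. Two geodesics cross at most once in a small convex neighborhood, so alternative (ii) fails. Alternative (i) would make $x\mapsto[\Phi(x)]$ send geodesics to lines, which Beltrami's theorem allows only in constant curvature.
\end{remark}

\section{Connection to SSLM and SVDD}\label{sec:balls}

We now return to balls, for which the models that admit convex training can be identified explicitly. The results of this section do not assume analyticity.

\subsection{Norms and geodesic distances}

For a metric space $(M,d)$, the \emph{ball model} has $\X=M$, $\Theta=M\times[0,\infty)$, $\Omega=r$ and $f=\psi(d(x,a))-r$. Here $\psi$ is any homeomorphism of $[0,\infty)$ with a continuous positive derivative on $(0,\infty)$.

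\begin{theorem}\label{th:metric}
Let $M$ have finite dimension $N\ge3$. Suppose it is a normed space whose norm is $C^1$ away from the origin, or a complete connected smooth reversible Finsler manifold. If $M$ is not a Riemannian manifold of constant sectional curvature, then its ball model has a locked pair, and all three conclusions of Theorem~\ref{th:trap} hold.
\end{theorem}

This is in the spirit of the characterization of constant curvature by flat bisectors \citep{Busemann55}. We use the following classical theorem \citep{Kakutani39,James47}: a normed space of finite dimension at least three is Euclidean if every hyperplane through the origin is the range of a projection of norm one.

\begin{proof}
Being locked does not depend on $\psi$, so we use $f=d(x,a)-R$. Crossing points are regular solutions of two equations. Hence they persist under $C^1$-small perturbations, and so does the condition in Definition~\ref{def:lock}.

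\emph{Normed spaces.} Let $\varphi$ be the norm, and suppose there is no locked pair. Let $\xi$ be a linear functional of norm one, attaining its norm at the unit vector $b$. Then $\nabla\varphi(b)=\xi$. As $\lambda\to\infty$, the score $\varphi(x+\lambda b)-\lambda$ of the ball $(-\lambda b,\lambda)$ converges to $\xi(x)$ in $C^1$ on compact sets.

The unit sphere meets $\ker\xi$ transversally, and the parameter gradient of the unit ball at $x$ is $-(\nabla\varphi(x),1)$. These gradients, for unit $x\in\ker\xi$, cannot span $\R^{N+1}$; otherwise the two balls would be locked for large $\lambda$. So some $(v,\beta)\ne0$ satisfies $\nabla\varphi(x)\cdot v+\beta=0$ for all such $x$. Replacing $x$ by $-x$ gives $\beta=0$. Since $\nabla\varphi(v)\cdot v>0$, we have $v\notin\ker\xi$. Convexity gives $\varphi(x+sv)\ge\varphi(x)$ for all $x\in\ker\xi$ and $s\in\R$. Thus the projection onto $\ker\xi$ along $v$ has norm one, and $\varphi$ is Euclidean.

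\emph{Finsler manifolds.} Take a chart centered at a given point, and let $\varphi(x,v)$ be the Finsler norm. The rescaled norms $\varphi(\epsilon x,v)$ and their exponential maps depend smoothly on $\epsilon$ for $v\ne0$. Short geodesics minimize length. So, by the inverse function theorem, the rescaled distances converge to $\varphi(0,x-a)$ in $C^1$ on compact sets off the diagonal. If one tangent norm is not Euclidean, its locked pair therefore gives locked pairs of arbitrarily small balls in $M$. Otherwise $M$ is Riemannian.

\emph{Riemannian manifolds.} Fix $a\in M$ and a unit vector $v\in T_aM$. For a unit vector $\omega\perp v$, let $K(\omega,v)$ be the sectional curvature and put $e=\sqrt{1-\sigma^2}\,\omega+\sigma v$. The expansion of the squared distance in normal coordinates gives
\[
\epsilon^{-2}d(\exp_a\epsilon e,\exp_a\epsilon v)^2=2-2\sigma-\tfrac{\epsilon^2}{3}(1-\sigma^2)K(\omega,v)+O(\epsilon^3),
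\]
and the left side is smooth in $(\epsilon,\sigma)$. So the balls $(a,\epsilon)$ and $(\exp_a\epsilon v,\sqrt2\epsilon)$ have, for each $\omega$, a crossing point $\exp_a\epsilon e$ with
\[
\sigma=-\tfrac{\epsilon^2}{6}K(\omega,v)+O(\epsilon^3).
\]
The parameter gradient of the first ball there is $-(e,1)$.

Suppose $K(\cdot,v)$ is not constant. It is even, so it is not an affine function of $\omega$. Hence there are $N+1$ unit vectors $\omega_i\perp v$ for which the vectors $(\omega_i,K(\omega_i,v),1)$ have a determinant $\Delta\ne0$. The corresponding vectors $(e_i,1)$ have determinant $-\epsilon^2\Delta/6+O(\epsilon^3)$. So the pair is locked for small $\epsilon$.

Otherwise $K(\omega,v)=k(v)$ for all orthonormal pairs at every point. Any two unit vectors $v,v'$ have a common unit normal $\omega$, so $k(v)=k(\omega)=k(v')$. By Schur's lemma the curvature is constant.

It remains to check the hypotheses of Theorem~\ref{th:trap}(iii). Closed bounded subsets of $M$ are compact, which gives compact sublevel sets. In the pairs above, $\theta_0=(a_0,R_0)$ is a norm ball or an arbitrarily small ball. Suppose no point receives strictly opposite signs from $\theta_0$ and $(a,R)$. Then $R>0$ and $d(a,a_0)\le R_0$. Along a geodesic through both centers we obtain $R_0+d(a,a_0)\le R\le R_0-d(a,a_0)$. Hence $(a,R)=\theta_0$.
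\end{proof}

\begin{example}
For the $\ell_4$ norm on $\R^3$, take $\ker\xi=\{x_1+x_2+x_3=0\}$. At $(1,-1,0)$, $(0,1,-1)$ and $(1,1,-2)$, the gradients of the norm are proportional to $(1,-1,0)$, $(0,1,-1)$ and $(1,1,-8)$, which are independent. So eight examples suffice to disconnect the set of feasible $\ell_4$ balls.
\end{example}

\begin{remark}
The three model spaces of constant curvature are true exceptions. Consider hard-margin SVDD with at least one positive example. The Euclidean case is \eqref{lift}. On the unit sphere, a ball of radius $R<\pi/2$ is $\{x:\langle x,w\rangle\ge1\}$ with $w=a/\cos R$, and one minimizes $\|w\|^2$. On the hyperboloid, where the Lorentz product satisfies $\langle x,a\rangle_L=\cosh d(x,a)$, a ball is $\{x:\langle x,w\rangle_L\le1\}$ with $w=a/\cosh R$. One then maximizes the concave function $\langle w,w\rangle_L^{1/2}$ on the open future cone. In each case the constraints from the examples are linear and there is at most one optimal ball.
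\end{remark}

\subsection{Separable dissimilarities}

A locked pair excludes convex reformulations, but it does not exclude other efficient algorithms. For separable models we can exclude these as well, unless $\mathrm P=\mathrm{NP}$.

Let $M$ be a connected metric space with more than one point. Let $\delta:M\times M\to[0,\infty)$ be continuous and vanish exactly on the diagonal. For $x,a\in M^N$ and $r\ge0$, put
\begin{equation}\label{separable}
f(x,(a,r))=\sum_{k=1}^N\delta(x_k,a_k)-r,\qquad \Omega=r .
\end{equation}
We assume that examples can confine a center to a compact set:
\begin{itemize}
\item[(P)] For all $c_0,c_1\in M$ there are $\eta_0>0$ and a finite set $\Sigma_0\subset M$ such that $\delta(c_0,c_j)<\delta(x,c_j)$ for $x\in\Sigma_0$ and $j=0,1$, and such that
\[
K=\{a\in M:\delta(c_0,a)\le\delta(x,a)+\eta_0\text{ for all }x\in\Sigma_0\}
\]
is compact.
\end{itemize}
This holds for every compact $M$, with $\Sigma_0=\emptyset$. It also holds for $\delta=|x-a|^q$ on $\R$ with $q\ge1$, using $\Sigma_0=\{c_0\pm\rho\}$ for large $\rho$. Define the set of one-coordinate scores
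\[
\Scal=\{\delta(\cdot,a)-\beta:\ a\in M,\ \beta\in\R\}.
\]

\begin{theorem}\label{th:np}
Suppose (P) holds.

(i) If $\Scal$ is convex, then for every $N$ problem \eqref{soft} with $r\in\R$ is convex in the variables $(s_1,\dots,s_N,t)\in\Scal^N\times[0,\infty)$, where $f=\sum_ks_k(x_k)$. If there are $m$ positive examples and $Cm>1+\mu$, every minimizer has $r\ge0$.

(ii) If $\Scal$ is not convex, there are $\epsilon>0$ and a finite set $\Sigma\subset M$ such that, given $N$ and labeled data in $\Sigma^N$, it is NP-hard to distinguish the following two cases:
\begin{itemize}
\item some $(a,r)$ satisfies $y_if(x_i,(a,r))<0$ for every example;
\item every $(a,r)$ satisfies $y_if(x_i,(a,r))>\epsilon$ for at least a fraction $\epsilon$ of the examples.
\end{itemize}
For every $\lambda>1$ there is also a fixed $C$ for which it is NP-hard to approximate \eqref{soft} with $\mu=0$ within the factor $\lambda$.
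\end{theorem}

\begin{corollary}\label{cor:bregman}
Let $M$ be an interval. Then $\Scal$ is convex if and only if
\begin{equation}\label{bregman}
\delta(x,a)=J(\phi(x))-J(\phi(a))-\zeta(a)\big(\phi(x)-\phi(a)\big)
\end{equation}
for a continuous coordinate $\phi$, a convex function $J$ and subgradients $\zeta(a)\in\partial J(\phi(a))$. For $\delta=|x-a|^q$ on $\R$ with $1\le q<\infty$ and $q\ne2$, the hardness in Theorem~\ref{th:np}(ii) holds with rational data.
\end{corollary}

The proofs are in Appendix~\ref{app:np}. The idea of encoding a Boolean variable by a gap in a segment is known from constraint satisfaction \citep{Bodirsky12}. Here the linear constraints must themselves be simulated by labeled examples. Convexity of $\Scal$ amounts to a bias--variance decomposition, whose relation to Bregman divergences is studied by \citet{Heskes25}.

\section{Existence and Uniqueness of Linear Coordinates}\label{sec:proof}

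This section proves Theorem~\ref{th:main}. The two alternatives exclude each other. Indeed, where \eqref{linear} holds, the gradient in $w$ at every crossing point of $(\theta_0,\theta_1)$ is orthogonal to $w(\theta_1)-w(\theta_0)$. From now on we assume that (ii) fails. We first construct linear coordinates on some open set near $\theta_*$, and then extend them to $\theta_*$ by analyticity.

Choose coordinates with $\theta_*=0$ and $x=(z,h)$, where $h=f(x,\theta_*)$. By the implicit function theorem, $f$ is locally a positive analytic multiple of $h-F_z(\theta)$. Here $F$ is analytic on a product $Z\times\Theta_0$ of balls, $F_z(0)=0$, $\nabla F_z\ne0$ and $\nabla F_z(0)=G(z)$. The symbol $\nabla$ now refers to $\theta$.

We call a zero of a map of $z$ \emph{simple} if the differential in $z$ is surjective there. Crossing points of $(\theta,\theta')$ correspond to simple zeros of $z\mapsto F_z(\theta)-F_z(\theta')$. After shrinking $Z$ and $\Theta_0$, our assumption reads:
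\begin{itemize}
\item[(NL)] For $\theta\ne\theta'$, the vectors $\nabla F_z(\theta)$ at the simple zeros of $z\mapsto F_z(\theta)-F_z(\theta')$ do not span $\R^p$.
\end{itemize}

\subsection{Curves that play the role of lines}

\begin{lemma}\label{lem:general}
For $k\in\{1,2\}$ there are $z_1,\dots,z_{p-k}\in Z$ with the following property. The vectors $G(z_i)$ are independent, and for any basis $v_1,\dots,v_k$ of their orthogonal complement, each $z_i$ is a simple zero of $(G\cdot v_1,\dots,G\cdot v_k)$.
\end{lemma}

\begin{proof}
We need that the $G(z_j)$ are independent and that, for each $i$, they span $\R^p$ together with the partial derivatives of $G$ at $z_i$. Independence can be achieved by (R1). For one given $i$, choose $z_i$ as in (R2). At most $p-3\le p-k-1$ further vectors are then needed to span $\R^p$, and (R1) provides them. So each requirement fails only on a proper analytic subset of the connected set $Z^{p-k}$. Hence they can all be met together.
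\end{proof}

\begin{lemma}\label{lem:curve}
Suppose $z\mapsto\nabla F_z(\theta)\cdot v$ has simple zeros $z_1,\dots,z_{p-1}$ at which the vectors $\nabla F_{z_i}(\theta)$ are independent. Then there is an analytic curve $c$ with $c(0)=\theta$ and $c'(0)=v$ such that, for every simple zero $z$ of this function, $F_z(c(t))$ is constant for small $t$.
\end{lemma}

\begin{proof}
Let $c$ parametrize the common level curve of $F_{z_1},\dots,F_{z_{p-1}}$ through $\theta$, with $c'(0)=v$. The function
\[
q(z,t)=\big(F_z(c(t))-F_z(\theta)\big)/t
\]
is analytic, and $q(z,0)=\nabla F_z(\theta)\cdot v$. For small $t$, the $z_i$ are simple zeros of $q(\cdot,t)$.

Let $z$ be any simple zero of $q(\cdot,0)$. Choose a direction $e$ with $\partial_eq(z,0)\ne0$, and solve $q(z+s(t)e,t)=0$ with $s(0)=0$. For small $t\ne0$, apply (NL) to $(c(t),\theta)$. It shows that $\nabla F_{z+s(t)e}(c(t))$ lies in the span of the $\nabla F_{z_i}(c(t))$, so it is orthogonal to $c'(t)$. This says that $\partial_t(tq)=0$, and hence $\partial_tq=0$, at $(z+s(t)e,t)$. Differentiating the equation for $s$ now gives $s'(t)=0$. Therefore $s\equiv0$ and $q(z,t)\equiv0$.
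\end{proof}

We also use the local fundamental theorem of projective geometry \citep[see][]{Shiffman95}: a diffeomorphism between connected open subsets of $\R^k$, $k\ge2$, that maps segments into lines is projective. It has the following variant.

\begin{lemma}\label{lem:proj}
Let $T$ be an analytic local diffeomorphism from a ball in $\R^k$, $k\ge2$, to the real projective space $\PP^k$. Suppose that at every point, for a nonempty open set of directions, $T$ maps a short segment through the point into a line. Then $T$ is projective.
\end{lemma}

\begin{proof}
Work locally in an affine chart. At each point, the polynomial $D^2T(v,v)\wedge DT(v)$ vanishes on an open set of $v$, and hence for all $v$. So the image of every segment has zero curvature, and $T$ is locally projective. By analyticity it is projective on the whole ball.
\end{proof}

\subsection{Existence of linear coordinates on an open set}

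\begin{proposition}\label{prop:open}
There are nonempty open sets $Z'\subset Z$ and $U'\subset\Theta_0$, and an analytic chart on $U'$, in which every level set of every $F_z$ with $z\in Z'$ lies in a hyperplane.
\end{proposition}

The idea is to view $\Theta_0$ from two fixed parameters. Condition (NL) makes each view a map to $\PP^{p-1}$ that straightens the curves of Lemma~\ref{lem:curve}. Comparing the two views recovers the missing coordinate.

\begin{proof}
\emph{Step 1: the two views.} Take $z_1,\dots,z_{p-2}$ from Lemma~\ref{lem:general} with $k=2$. Let $v,e_0$ be a basis of the orthogonal complement of the $G(z_i)$, and put $e_1=e_0+v$. The map $(G\cdot v,G\cdot e_0)$ is a submersion at $z_1$. So near $z_1$ we can choose
\begin{itemize}
\item a simple zero $z^\circ$ of $G\cdot v$ with $G(z^\circ)\cdot e_0=G(z^\circ)\cdot e_1\ne0$;
\item for $j=0,1$, a simple zero $\hat z_j$ of $G\cdot e_j$ with $G(\hat z_j)\cdot v\ne0$.
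\end{itemize}
None of $G(z^\circ),G(\hat z_0),G(\hat z_1)$ lies in the span of $G(z_1),\dots,G(z_{p-2})$.

Replace $F_z(\theta)$ by $F_z(\epsilon\theta)/\epsilon$. For $\epsilon>0$ this only rescales the coordinates, and it preserves $G$ and (NL). The new function extends analytically to $\epsilon=0$, where it equals $G(z)\cdot\theta$.

For $(\epsilon,\theta)$ near $(0,0)$, the points $z_1,\dots,z_{p-2},\hat z_j$ can be continued analytically to simple zeros of $z\mapsto F_z(\theta)-F_z(e_j)$. Let $P_j(\theta)\ne0$ be the cross product of the $p-1$ vectors $\nabla F_z(e_j)$ at these zeros, and put $\pi_j=[P_j]\in\PP^{p-1}$. At $\epsilon=0$ we have $\pi_j(\theta)=[\theta-e_j]$, whose differential at $0$ has kernel $\R e_j$. Likewise, for $(\epsilon,\theta,v')$ near $(0,0,v)$, the points $z_1,\dots,z_{p-2}$ can be continued to simple solutions of
\begin{equation}\label{system}
\nabla F_z(\theta)\cdot v'=0,\qquad F_z(\theta)-F_z(e_j)=0 .
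\end{equation}
We may therefore fix $\epsilon>0$ and small open neighborhoods $U$ of $0$ and $V$ of $v$ such that the following hold for $j=0,1$.
\begin{itemize}
\item[(a)] The maps $\pi_0,\pi_1$ are submersions on $U$. At each point their differentials have different kernels. At $0$, neither kernel is orthogonal to $G(z^\circ)$.
\item[(b)] For $(\theta,v')\in U\times V$, Lemma~\ref{lem:curve} applies, using zeros near $z_1,\dots,z_{p-2},z^\circ$. Moreover, \eqref{system} has $p-2$ simple solutions at which the vectors $\nabla F_z(e_j)$ are independent.
\end{itemize}
Applying (NL) to $(e_j,\theta)$ gives one more property.
\begin{itemize}
\item[(c)] For $\theta\in U$, we have $\nabla F_z(e_j)\cdot P_j(\theta)=0$ at every simple zero of $z\mapsto F_z(\theta)-F_z(e_j)$.
\end{itemize}

\emph{Step 2: on each $H_x$ the views differ by a projective map.} Let $c$ be the curve of Lemma~\ref{lem:curve} for $(\theta,v')\in U\times V$. Let $z$ be one of the solutions in (b). It is a simple zero of each equation in \eqref{system} separately. By Lemma~\ref{lem:curve}, $F_z(c(t))-F_z(e_j)=0$ for small $t$, and this zero remains simple. By (c), $P_j(c(t))$ is orthogonal to $p-2$ fixed independent vectors. Thus each of $\pi_0$ and $\pi_1$ maps $c$ into a projective line.

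Put $x^\circ=(z^\circ,0)$. For $x=(z,h)$, let $H_x$ now denote $\{\theta\in U:F_z(\theta)=h\}$. By (a), $(\pi_0,F_{z^\circ})$ is a chart at $0$. Shrink $V$, and then shrink $U$ to the product of a ball $B$ and an interval in this chart. For all $x=(z,h)$ in a small neighborhood of $x^\circ$, we can arrange that
\begin{itemize}
\item $\pi_0$ maps $H_x$ diffeomorphically onto $B$, and $\pi_1|_{H_x}$ is a local diffeomorphism;
\item every tangent space $T_\theta H_x$ meets $V$, and for $v'\in V\cap T_\theta H_x$ the point $z$ is a simple zero of $\tilde z\mapsto\nabla F_{\tilde z}(\theta)\cdot v'$.
\end{itemize}
For such $(\theta,v')$ the curve $c$ stays in $H_x$, by Lemma~\ref{lem:curve}. Hence Lemma~\ref{lem:proj} applies to $\pi_1\circ(\pi_0|_{H_x})^{-1}$, as $p-1\ge2$. We obtain an invertible matrix $A_x$, determined up to scale, with
\begin{equation}\label{homography}
[P_1(\theta)]=[A_xP_0(\theta)]\qquad(\theta\in H_x).
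\end{equation}
Replacing $P_1$ by $A_{x^\circ}^{-1}P_1$ preserves (a). So we may assume $A_{x^\circ}=I$.

\emph{Step 3: the matrices differ in one common direction.} We use the following observation. Suppose invertible matrices $A,A'$ induce the same map on a connected hypersurface of $\PP^{p-1}$, and $AP=A'P$ at one of its points $[P]$. All its points are eigenvectors of $A^{-1}A'$. The eigenvalue is continuous and has finitely many possible values, so it is always $1$. Thus $A-A'$ vanishes on the span of the hypersurface and has rank at most one.

By (R1) and analyticity, choose $x'=(z',0)$ and $x''=(z'',0)$ near $x^\circ$ such that $G(z^\circ),G(z'),G(z'')$ are independent. For every $x$ near $x''$, the hypersurfaces $H_{x^\circ},H_{x'},H_x$ have a common point $\theta_x$ at which their normals are independent. Since $\theta_x\in H_{x^\circ}$, we can scale $A_{x'}$ and $A_x$ so that both fix $P_0(\theta_x)$. Apply the observation to the images under $\pi_0$ of the three pairwise intersections near $\theta_x$. It gives
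\[
A_{x'}=I+b\,\psi^T,\qquad A_x=I+b_x\psi_x^T,\qquad \operatorname{rank}(A_x-A_{x'})\le1 .
\]
The scaling of $A_{x'}$ does not depend on $x$, because for $p\ge3$ a matrix has at most one eigenspace of dimension at least $p-1$. So $b$ and $\psi$ can be fixed.

Neither $A_x$ nor $A_{x'}$ equals $I$. Otherwise $\pi_0$ and $\pi_1$ would agree on two transversal hypersurfaces through $\theta_x$. They would then have the same differential there, contrary to (a). The projective hyperplanes $\psi^\perp$ and $\psi_x^\perp$ contain the images of $H_{x'}\cap H_{x^\circ}$ and $H_x\cap H_{x^\circ}$ near $\theta_x$, and these images are transversal. Hence $\psi$ and $\psi_x$ are independent. The rank bound now forces $b_x$ to be parallel to $b$. After rescaling $\psi_x$,
\begin{equation}\label{rankone}
A_x=I+b\,\psi_x^T\qquad\text{for all $x$ near $x''$}.
\end{equation}

\emph{Step 4: the missing coordinate.} For $z$ near $z''$ and $\theta$ near $0$, the point $x=(z,F_z(\theta))$ is near $x''$, and $\theta\in H_x$. By \eqref{homography} and \eqref{rankone},
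\[
[P_1(\theta)]=\big[P_0(\theta)+(\psi_x\cdot P_0(\theta))\,b\big].
\]
Since $\pi_0$ is a submersion, there is a nonempty open set $U'$ of such $\theta$ on which $P_0$ and $b$ are independent. On $U'$ we have $P_1=\alpha P_0+\beta b$, with $\alpha\ne0$ and $\beta$ analytic. Put $\tau=\beta/\alpha$ and $W=[P_0:\tau]\in\PP^p$.

Both $\pi_0=[P_0]$ and $\pi_1=[P_0+\tau b]$ factor smoothly through $W$. By (a), the differential of $W$ is therefore injective. After shrinking $U'$, the map $W$ is a chart with image in an affine part of $\PP^p$. On $H_x\cap U'$ we have $\tau=\psi_x\cdot P_0$, which is the equation of a hyperplane. Undoing the rescaling completes the proof.
\end{proof}

\subsection{Extension to the regular point and uniqueness}

We recall a theorem of \citet{Weyl21}. Two torsion-free connections have the same unparametrized geodesics exactly when their Christoffel symbols $\Gamma(v,v)$ differ by $l(v)v$ for a one-form $l$. The projective curvature tensor is unchanged by this modification, and it is a polynomial in $\Gamma$ and its first derivatives. In dimension at least three, it vanishes if and only if each point has a chart in which all geodesics are straight. These charts are analytic when $\Gamma$ is. In given coordinates, each class of connections has exactly one trace-free member, that is, one with $\sum_i\Gamma^i_{ij}=0$ for all $j$.

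\begin{proof}[Proof of Theorem~\ref{th:main}]
The level sets of $F_z$ are totally geodesic for $\Gamma$ exactly when
\begin{equation}\label{christoffel}
\nabla^2F_z(\theta)(v,v)=\nabla F_z(\theta)\cdot\Gamma_\theta(v,v)\qquad\text{whenever }\nabla F_z(\theta)\cdot v=0 .
\end{equation}
Write $v$ as the orthogonal projection of an arbitrary $\bar v\in\R^p$ onto $\nabla F_z(\theta)^\perp$. Then \eqref{christoffel} is a linear system for $\Gamma_\theta$, indexed by $(z,\bar v)$, whose coefficients are analytic in $(z,\bar v,\theta)$.

At $\theta=0$, the homogeneous system has no nonzero trace-free solution. To see this, apply Lemma~\ref{lem:general} with $k=1$. Simple zeros persist, so for all $v$ in an open set the vectors $G(z)$ orthogonal to $v$ span $v^\perp$. A homogeneous solution therefore satisfies $\Gamma(v,v)\wedge v=0$ on an open set, and hence everywhere. It follows that $\Gamma(v,v)=l(v)v$ for a linear form $l$, and the trace condition gives $l=0$.

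Consequently, some finite square subsystem for the trace-free unknown is invertible at $\theta=0$. Shrink $\Theta_0$ so that it is invertible throughout, and let $\Gamma_\theta$ be its solution. This solution is analytic in $\theta$.

Apply Proposition~\ref{prop:open} in this smaller ball. The flat connection of the resulting chart satisfies \eqref{christoffel} on $Z'\times U'$, and hence on $Z\times U'$ by analyticity in $z$. Its trace-free representative must then be $\Gamma$. So on $U'$, the connection $\Gamma$ satisfies all of \eqref{christoffel} and has zero projective curvature. Both statements are analytic identities, so they hold on all of $\Theta_0$.

Weyl's theorem gives an analytic chart $w$ at $\theta_*$ in which the geodesics of $\Gamma$ are straight. In this chart, the level sets of every $F_z$ are locally hyperplanes. Order the coordinates so that $\partial f/\partial w_p\ne0$ at $(x_*,\theta_*)$. Then $\{f=0\}$ is locally the graph $w_p=k(x,w_1,\dots,w_{p-1})$ of an analytic function that is affine in $w_1,\dots,w_{p-1}$. Thus $f$ is a nonvanishing analytic multiple of $w_p-k$. After a possible change of sign, this is \eqref{linear}.

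Finally, let $\tilde w$ be another chart for which \eqref{linear} holds. Its flat connection satisfies \eqref{christoffel} near $\theta_*$ for an open set of $z$, and hence for all $z$. So its trace-free representative is also $\Gamma$. The map $\tilde w\circ w^{-1}$ therefore sends segments into lines and is projective.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The substitution that makes SSLM convex is an instance of the only way in which a regular analytic family of decision regions can be reparametrized convexly. Such a family is either linear in a feature map, or it has disconnected feasible sets and spurious local minima on some data. For smooth metric balls in dimension at least three, this leaves only constant curvature. For coordinatewise dissimilarities on a compact interval, it leaves the Bregman divergences, and every other choice is NP-hard.

These results concern worst-case data and do not predict how often a local solver fails on a given distribution. The linearization theorem assumes analyticity and nonredundant parameters. It also fixes the model before the data, so it is consistent with convex formulations of networks whose width grows with the sample size \citep{Pilanci20}. Extending the theorem to nonsmooth scores remains open.

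\appendix

\section{Proofs of Corollaries \ref{cor:global} and \ref{cor:poly}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Theorem~\ref{th:main} assigns to each zero $(x,\theta)$ of $f$ a germ of a chart at $\theta$, unique up to projective maps. One chart serves for all nearby zeros. Since $S_\theta$ is connected, the projective class of the germ depends only on $\theta$. These charts thus form an atlas with projective transition maps.

As $\Theta$ is simply connected, one chart continues analytically to a local diffeomorphism $\Theta\to\PP^p$, and this lifts to a map $W$ into the unit sphere. Locally, $W$ maps $H_x$ onto an open piece of a great hypersphere. Since $H_x$ is connected, the hypersphere is the same throughout. Let $\Phi(x)$ be its unit normal, with the sign chosen so that $\nabla_\theta\langle\Phi(x),W\rangle$ is a positive multiple of $\nabla_\theta f$ along $H_x$. By \eqref{linear}, $\Phi$ is analytic. The function $\langle\Phi,W\rangle$ vanishes on the regular hypersurface $\{f=0\}$. Its quotient by $f$ is therefore analytic, and it is positive on that hypersurface.
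\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We have $H_{\gamma x}=\gamma H_x$. For $\gamma$ near the identity, $w\circ\gamma$ is therefore another chart for which \eqref{linear} holds. By uniqueness, $w\circ\gamma=\rho(\gamma)\circ w$ for a projective map $\rho(\gamma)$. Represent $\rho(\gamma)$ by a matrix of determinant one near the identity. Then $\rho$ is a local homomorphism of Lie groups.

The translation by a small vector $b$ is thus represented by $\exp T_b$, with $T_b$ linear in $b$. Conjugating by a dilation shows that $T_b$ is similar to $\lambda T_b$ for all $\lambda$ near $1$. So $T_b$ is nilpotent. The hyperplane of $H_{x_*+b}$ is the image under $\exp T_b$ of the hyperplane of $H_{x_*}$. Hence $\Phi(x_*+b)$ is a positive analytic multiple of $\exp(-T_b^T)\Phi(x_*)$, which is polynomial in $b$. The multiple can be absorbed into $u$.
\end{proof}

\section{Proofs of Theorem \ref{th:np} and Corollary \ref{cor:bregman}}\label{app:np}

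\begin{proof}[Proof of Theorem~\ref{th:np}(i)]
Write $s_k=\delta(\cdot,a_k)-\beta_k$ with $\sum_k\beta_k=r$. The score is linear in $(s_1,\dots,s_N)$, and
\[
r=\sum_k\sup_{x\in M}\big(-s_k(x)\big)
\]
is convex. So $g_D$ is convex. The last claim follows as in \citet{Liu24}. If $r<0$, replace $(r,t)$ by $(0,(r+t)_+)$. This leaves the losses of the negative examples unchanged and changes the objective by at most $|r|(1+\mu-Cm)<0$.
\end{proof}

Now suppose that $\Scal$ is not convex. For some $c_0,c_1\in M$, the set
\[
\Lambda=\{\beta\in[0,1]:(1-\beta)\delta(\cdot,c_0)+\beta\delta(\cdot,c_1)\in\Scal\}
\]
is not all of $[0,1]$. By (P), the centers that represent its elements lie in a compact set, so $\Lambda$ is closed. Replace $c_0,c_1$ by the centers at the two ends of a gap of $\Lambda$. We may thus assume that $c_0\ne c_1$ and $\Lambda=\{0,1\}$. Take $\Sigma_0,\eta_0,K$ from (P) for this pair. Put
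\[
\chi(a)=\delta(c_0,a)-\delta(c_1,a),\qquad\text{so that}\qquad\chi(c_0)<0<\chi(c_1).
\]

Call $(b_0,\dots,b_4)\in M^5$ \emph{good} if $b_0=c_0$ and $b_1,\dots,b_4$ lie in $\{c_0,c_1\}$ and are not all equal. A \emph{test} is a function
\[
T(b_0,\dots,b_4)=\sum_{j=0}^4\sum_{x\in M}m_{jx}\,\delta(x,b_j),
\]
where the $m_{jx}$ are integers, only finitely many are nonzero, and $\sum_xm_{jx}=0$ for each $j$. A test is \emph{valid} if $T\le0$ on all good tuples.

\begin{lemma}\label{lem:tests}
There are finitely many valid tests and a number $\eta_1\in(0,\eta_0]$ with the following property. If all these tests are at most $\eta_1$ at $(b_0,\dots,b_4)$, then $\chi(b_1),\dots,\chi(b_4)$ include a positive and a negative number.
\end{lemma}

\begin{proof}
We first show that a tuple at which every valid test is nonpositive is good. Fix $j\ge1$ and a finite set $E\supset\{c_0,c_1,b_0\}$. Let $s(a)$ denote the vector $(\delta(x,a))_{x\in E}$ modulo constant vectors.

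We claim that $(s(b_0),s(b_j))$ lies in the convex cone generated by $(s(c_0),s(c_0))$ and $(s(c_0),s(c_1))$. Otherwise some linear functional is positive at this point and nonpositive at both generators. The functional corresponding to $\chi(b_0)$ is negative at both generators, so adding a small positive multiple of it makes all three inequalities strict. Rounding to rational coefficients and clearing denominators then gives a valid test that is positive at the tuple. This is a contradiction.

Thus $s(b_0)=(\alpha+\beta)s(c_0)$ and $s(b_j)=\alpha s(c_0)+\beta s(c_1)$ with $\alpha,\beta\ge0$. The vectors $s(b_0)$ and $s(c_0)$ have their unique minima at $b_0$ and $c_0$. So the first equation forces $b_0=c_0$ and $\alpha+\beta=1$. The value $\chi(b_j)$ now determines $\beta$, independently of $E$. Since $E$ is arbitrary, $\beta\in\Lambda=\{0,1\}$ and $b_j=c_\beta$.

Put $\sigma_k=(4-k)\chi(c_0)+k\chi(c_1)$. Choose rationals $q_1,q_2$ with $q_1\chi(c_0)\in(\sigma_0,\sigma_1)$ and $q_2\chi(c_0)\in(\sigma_3,\sigma_4)$. After clearing denominators, the inequalities
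\[
q_1\chi(b_0)\le\chi(b_1)+\dots+\chi(b_4)\le q_2\chi(b_0)
\]
are valid tests. They exclude $b_1=\dots=b_4$. So the tuple is good.

The tuples in $K^5$ that fail the conclusion of the lemma form a compact set containing no good tuple. Hence there are finitely many valid tests whose maximum exceeds some $\eta_1\in(0,\eta_0]$ on this set. Add the valid tests $\delta(c_0,b_j)-\delta(x,b_j)$ for $x\in\Sigma_0$ and $0\le j\le4$. They exclude the tuples outside $K^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:np}(ii)]
We reduce from set splitting. Given a list of four-element sets, it is NP-hard to distinguish the case where some two-coloring leaves no set monochromatic from the case where every two-coloring leaves at least $1/16$ of the sets monochromatic \citep{Hastad01}. We discard elements that occur in no set.

\emph{Construction.} Let $\Sigma_1$ be the finite set of points, or letters, used by the tests of Lemma~\ref{lem:tests}. Let $L\ge1$ be an integer bounding all $|m_{jx}|$. Put $B=L|\Sigma_1|$ and $\eta=\eta_1/(15B+3)$. Since $M$ has no isolated points and $K$ is compact, there is $c'\ne c_0$ with
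\[
|\delta(c',a)-\delta(c_0,a)|\le\eta\qquad(a\in K).
\]
Let $\Sigma=\Sigma_0\cup\Sigma_1\cup\{c_0,c'\}$. All these objects depend only on $\delta$.

Use one block of $B$ coordinates for each element, one reference block of $B$ coordinates, and one final coordinate. A \emph{word} assigns letters to the block coordinates. Fix a word $o$ in which every block contains every letter of $\Sigma_1$ exactly $L$ times. For each set in the list, number the reference block $0$ and the blocks of its elements $1,\dots,4$. Add the following group of examples.
\begin{enumerate}
\item For every word $\omega$ obtained from $o$ by permuting one of these five blocks, including $o$ itself, add $(\omega,c_0)$ as positive and $(\omega,c')$ as negative.
\item For every $x\in\Sigma_0$, add $(o,x)$ as negative.
\item For every test $T$, add $(\omega_T,c_0)$ as positive. Here $\omega_T$ agrees with $o$ outside the five blocks and contains each $x\in\Sigma_1$ exactly $L+m_{jx}$ times in block $j$.
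\end{enumerate}
Each group has the same constant size $\ell_0$, so the construction takes polynomial time. For a center $a$, write $\Delta(\omega)=\sum_k\delta(\omega_k,a_k)$, where $k$ runs over the block coordinates.

\emph{Completeness.} Suppose a coloring splits every set. Let $a$ equal $c_0$ or $c_1$ throughout the block of each element, according to its color. Let $a$ equal $c_0$ on the reference block and on the final coordinate. Then $\Delta(\omega)=\Delta(o)$ for every permuted word, and $\Delta(\omega_T)\le\Delta(o)$ because $T$ is valid. Take $r=\Delta(o)+\gamma$, where $0<\gamma<\delta(x,c_0)$ for all $x\in\Sigma_0\cup\{c'\}$. This ball separates all examples strictly.

\emph{Soundness.} Fix any $(a,r)$. Color each element according to whether $\chi$ is positive at the first coordinate of $a$ in its block. Consider a group in which every example has $y_if\le\eta$. We show that its set is split.

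Let $e$ be the final coordinate of $a$, and put $\rho(\omega)=\Delta(\omega)+\delta(c_0,e)-r$. The positive examples give $\rho(\omega)\le\eta$. Together with the examples of type 2, this yields $\delta(c_0,e)\le\delta(x,e)+2\eta$ for all $x\in\Sigma_0$. So $e\in K$. The negative examples of type 1 then give $\rho(\omega)\ge-2\eta$ for every permuted word. Hence the values of $\Delta$ on any two permuted words differ by at most $3\eta$, and
\[
\Delta(\omega_T)-\Delta(o)\le3\eta .
\]

Let $b_j$ be the first coordinate of $a$ in block $j$. Compare two permuted words that differ by exchanging the letters $x,x'$ between the first position of this block and position $k$. We get
\[
\big|\delta(x,a_k)-\delta(x',a_k)-\delta(x,b_j)+\delta(x',b_j)\big|\le3\eta\qquad(x,x'\in\Sigma_1).
\]
Summing over the $5B$ coordinates gives $|\Delta(\omega_T)-\Delta(o)-T(b_0,\dots,b_4)|\le15B\eta$. Thus every test is at most $(15B+3)\eta=\eta_1$, and the set is split by Lemma~\ref{lem:tests}.

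If every coloring leaves at least $1/16$ of the sets monochromatic, it follows that $y_if>\eta$ for at least a fraction $1/(16\ell_0)$ of the examples. Take $\epsilon=\min\{\eta,1/(16\ell_0)\}$.

Finally, let $\mu=0$. We have $N=O(\ell)$, so in the separable case the optimal value is at most $\kappa\ell$, where $\kappa$ depends only on $\delta$. In the other case it is at least $C\epsilon^2\ell$. Choosing $C>\lambda\kappa/\epsilon^2$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bregman}]
Fix $x_0\in M$ and put $s(a)=\delta(\cdot,a)-\delta(x_0,a)$. The map $s$ is injective, and it is continuous for the topology of pointwise convergence. Suppose $\Scal$ is convex, so that $s(M)$ is convex. If $s(M)$ were not contained in a line, it would contain a triangle. This triangle would be a countable union of compact sets, each homeomorphic to a subset of $\R$. By Baire's theorem one of them would contain a disc, which is impossible. Hence
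\[
\delta(x,a)=\alpha(x)+\beta(a)-\phi(x)\zeta(a)
\]
with continuous functions $\alpha,\beta,\phi,\zeta$.

Put $J(v)=\sup_a[v\zeta(a)-\beta(a)]$. Since $\delta\ge0$ and $\delta(a,a)=0$, we have $J(\phi(a))=\alpha(a)$ and $\zeta(a)\in\partial J(\phi(a))$. This gives \eqref{bregman}. The function $\phi$ is injective because $\delta$ vanishes only on the diagonal. Conversely, if \eqref{bregman} holds, then $s(M)$ is a connected subset of a line, and $\Scal$ is convex.

For $\delta=|x-a|^q$, take $c_0=-1$ and $c_1=1$. Suppose that for some $0<\beta<1$ the function
\[
(1-\beta)|x+1|^q+\beta|x-1|^q-|x-a|^q
\]
is constant. If $q$ is not an even integer, this function fails to be analytic at one of the points $\pm1$ at least, which is a contradiction. If $q\ge4$ is even, the coefficients of $x^{q-1}$ and $x^{q-2}$ give $a=2\beta-1$ and $a^2=1$, again a contradiction. So $\Lambda=\{0,1\}$ whenever $q\ne2$.

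The points $c_0,c_1,c'$ and those of $\Sigma_0$ can be taken rational. The separating tests in the proof of Lemma~\ref{lem:tests} satisfy strict inequalities, so by continuity their letters can be taken rational as well. The reduction then produces rational data.
\end{proof}

\end{document}
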